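# Unification Is Stronger than Copying on a Fixed Context-Free Backbone

Claude

*Autonomous unpublished manuscript*

## Abstract

The compositional constraints of a lexicalized well-founded grammar are equations between the attributes of flat semantic heads. We ask whether these equations can always be replaced by directed copy rules, if the context-free rules are kept, each with a single constraint, and any number of attributes may be added. We prove that they cannot. For one unambiguous grammar with at most three variable attributes per head, no copy rules express whether the two attributes of the sentence head are equal. Three is the least such number when rules have at most seven daughters. It follows that symmetric tree-walking automata cannot be determinized, and we also prove that they are weaker than nondeterministic ones. Each of these two separations strengthens the theorem of Bojańczyk and Colcombet that tree-walking automata cannot be determinized.

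## Introduction

In this paper we examine what is gained by writing semantic composition as a system of equations. In a *lexicalized well-founded grammar* (Muresan, Muresan, & Klavans 2004), every phrase has a *semantic molecule* whose head is a flat feature structure. Every rule has a constraint $\Phi_{comp}$ that equates attributes of these heads. The first experiment of that paper starts from a given syntactic grammar and learns one constraint for each rule. Later work develops the learning theory (Muresan & Rambow 2007; Muresan 2010). Our concern is what the constraints can express once the syntax is given.

In simple cases every equation can be read as an assignment. In "smart student", the noun supplies an index, and the adjective and the noun phrase receive copies of it. If such a reading always existed, perhaps after adding attributes, a learner could confine its search to copy rules. We show that copying fails for heads with three variables, the number that Muresan, Muresan, and Klavans give to a transitive verb (Theorem 3). With two variables and at most seven daughters per rule, copying always recovers the head of the sentence (Theorem 1). We also show that a simple regular property of trees cannot be expressed by equations at all (Theorem 2). Throughout, the rules are fixed and each has one constraint. This restriction is essential, since a grammar whose nonterminals may be split can compute any regular property in its syntax.

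Translations of definite clause programs into attribute grammars have been studied, but there the rules may do more than copy (Deransart & Małuszyński 1985; Isakowitz 1991). Venant and Koller (2019) compare kinds of syntax over a fixed semantic algebra, whereas we fix the syntax. The closest results concern tree-walking automata (Aho & Ullman 1971). These cannot be determinized, do not recognize all regular tree languages (Bojańczyk & Colcombet 2006; 2008), and are not closed under complement (Martynova & Okhotin 2025). On strings, determinization is possible, though at exponential cost over growing alphabets (OpenAI 2026).

Copy rules correspond to deterministic automata, and equations to automata that are *symmetric* in the sense of Lewis and Papadimitriou (1982). For logarithmic space, symmetry adds nothing to determinism (Reingold 2008). To our knowledge the question has not been considered for tree-walking automata. The language of Bojańczyk and Colcombet (2006) cannot settle it, because by Theorem 2 no symmetric automaton recognizes that language. The main new step here is a counting argument about the two closest behaviors that an automaton must tell apart.

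We begin with constraint systems and their relation to automata, and then treat heads with two attributes. A normal form for minimal systems follows, which yields Theorem 2. The last technical section uses this normal form to prove the main theorem.

## Theoretical Concepts

Let $G$ be a context-free grammar whose start symbol $S$ occurs in no right-hand side. A node of a derivation tree is labeled by a rule, and its daughters correspond to the nonterminals on the right of that rule. An *$A$-tree* is a derivation tree for the nonterminal $A$. A *context* is a tree with a hole $\Box$.

### Constraint Systems

**Definition 1.** A *constraint system* gives each nonterminal $A$ a finite set $X_A$ of attributes. It gives each rule with mother $A$ and daughters $B_1,\dots,B_n$ a partition into *blocks* of the *occurrences* $h.a$ $(a\in X_A)$ and $h_i.a$ $(a\in X_{B_i})$. The occurrences in a block are equated.

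The *equation graph* of a tree $t$ has a vertex for each block at each node. Each attribute of a non-root node is an edge, joining its block in the node's own rule to its block in the mother's rule. Two root attributes are *linked* if their blocks lie in the same component.

The *value* $[t]$ is the partition of the root attributes into linked classes. It is the head of the semantic molecule, up to renaming of variables. The value of a context is likewise a partition of the attributes of its root and its hole. Values compose by merging classes along the shared attributes and then forgetting those attributes.

A system *expresses* a set $L$ of $S$-trees *by $(a,b)$* if $L$ consists of the trees in which $a$ and $b$ are linked. It *decides* $L$ if membership in $L$ depends only on $[t]$. Expressing implies deciding.

Arbitrary partitions are slightly more liberal than the equations of the original formalism, but our counterexample uses only the original forms. We omit the attribute $cat$, which the nonterminal determines, and the ontological constraint, which plays no part in composing heads. Any other constant can be simulated by an extra attribute that is equated across every rule. Our negative results therefore also cover systems with constants.

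**Definition 2.** Let the attributes be divided into *inherited* and *synthesized* ones. The *sources* of a rule are the inherited occurrences of the mother and the synthesized occurrences of the daughters. The system is *directed* if every block contains at most one source.

The other members of a block are copies of its source, or share a new variable if it has none. These are the copy rules of an attribute grammar (Knuth 1968). We permit circular copying, with one exception: when a directed system expresses $L$ by $(a,b)$, the chain of copies traced back from $a$ must end in every $S$-tree.

**Definition 3.** A *wiring* is a constraint system in which every block has exactly two members. Its attributes are called *ports*.

In a wiring we draw the blocks as edges. They form closed loops and paths between root ports, so every value is a perfect matching. A *path* always means a path between two root ports.

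**Direction Problem.** *Given a constraint system for $G$ that expresses $L$, find a directed system for the same $G$ that expresses $L$.*

### Tree-Walking Automata

A *tree-walking automaton* has finitely many states and, for each rule with $n$ daughters, a set of steps $(i,p)\to(j,q)$ with $0\le i,j\le n$. At a node labeled by this rule, the step leads from state $p$ at daughter $i$ to state $q$ at daughter $j$, where daughter $0$ is the node itself. The automaton accepts if it can get from the initial state at the root to the final state at the root.

It is *symmetric* if the reverse of every step is a step. It is *deterministic* if no rule has two steps from the same $(i,p)$, and the states fall into two kinds. *Lower* states begin only steps with $i=0$. *Upper* states, which include the final state, begin only steps with $i>0$. The deterministic and nondeterministic models are the usual ones in a different notation: a usual move consults the label and the child number of a node, which takes up to three steps here.

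Reading states as attributes and pairs of opposite steps as equations gives the following.

**Proposition 1.** A set of $S$-trees is expressed by a constraint system iff it is recognized by a symmetric automaton.

The next proposition rests on the familiar tour around a tree of configurations (Sipser 1980; Lange, McKenzie, & Tapp 2000; Kunc & Okhotin 2020).

**Proposition 2.** For a set $L$ of $S$-trees, the following are equivalent:

1. A directed system expresses $L$.
2. Some system expresses $L$ by $(a,b)$, and the component of $a$ in the equation graph is acyclic in every $S$-tree.
3. A wiring decides $L$.
4. A deterministic automaton recognizes $L$.

*Proof.* $(1\Rightarrow2)$ Each edge is a source in exactly one of its two blocks. Orient it away from that block. Every out-degree is then at most one, and the chain of copies from $a$ ends at a vertex of out-degree zero. So the component of $a$ has fewer edges than vertices, and is a tree.

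$(2\Rightarrow3)$ We build the *tour wiring*. Replace each attribute $c$ by two ports $c^\downarrow$ and $c^\uparrow$. An occurrence of the mother has entry port $c^\downarrow$ and exit port $c^\uparrow$. For an occurrence of a daughter the roles are exchanged. Choose a cyclic order on each block, and match the entry port of each occurrence with the exit port of the next.

The new value of $t$ matches each $c^\downarrow$ with $\tau(c)^\uparrow$, for a permutation $\tau$ of the root attributes. The paths walk around the components of the equation graph, and the walk around a tree visits all of it. Hence $b$ is linked to $a$ iff $b$ lies in the $\tau$-orbit of $a$.

$(3\Rightarrow4)$ The automaton follows the path from each root port in turn, and records the matching in its state.

$(4\Rightarrow1)$ Take the lower states as synthesized attributes and the upper states as inherited ones. The blocks of a rule are the connected components of its steps. Each occurrence begins at most one step and a source begins none, so a block contains at most one source. Similarly, each configuration has at most one successor, and the final configuration has none. So the final configuration is reachable from the initial one iff the two are linked. Take $a$ to be the final state and $b$ the initial state. □

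## Heads with Two Attributes

Suppose that every nonterminal has at most two attributes. By adding unconstrained attributes, we may assume that it has exactly two, $x$ and $y$. Call a tree *closed* if they are linked at its root, and *open* otherwise.

The *network* of a rule is the multigraph on its blocks with one edge for the mother and one for each daughter. Each edge joins the blocks containing the corresponding $x$ and $y$. The following proof is the left-hand rule for mazes.

**Theorem 1 (Two Attributes Theorem).** *Suppose that a system has at most two attributes per nonterminal and that all its networks are planar. Then every set that it expresses is expressed by a directed system for the same grammar. Planarity is automatic if every rule has at most seven daughters.*

*Proof.* Take the tour wiring whose cyclic orders come from plane embeddings of the networks. We show by induction that $\tau$ exchanges $x$ and $y$ on closed trees and fixes them on open trees.

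Consider the rule at the root, and let $e$ be the mother's edge. By induction, a path that enters the edge of a closed daughter comes out at the other end. A path that enters the edge of an open daughter comes back at the same end. So the path from $x^\downarrow$ follows a face of the plane graph formed by $e$ and the closed daughters, until it next meets $e$. It meets $e$ at the end $y$ iff the two sides of $e$ belong to different faces. This holds iff $e$ lies on a cycle, that is, iff the tree is closed.

Thus the wiring determines the original value, and Proposition 2 applies. The last claim holds because a multigraph with at most eight edges is planar, by Kuratowski's theorem. □

## Minimal Constraint Systems

The two lemmas of this section adapt the pattern and rotation arguments of Bojańczyk and Colcombet (2006) to equations.

Fix a set $L$ of $S$-trees and a nonterminal $T\ne S$. A context whose root and hole both have nonterminal $T$ is *neutral* if inserting it above a $T$-node of an $S$-tree never changes membership in $L$. A system that decides $L$ is *minimal* if $|X_T|$ is least among all such systems. A *minimal wiring* is defined in the same way among wirings.

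**Lemma 1.** *In a minimal system or a minimal wiring, the value of every neutral context $C$ is a bijection: each class consists of one root attribute and one hole attribute.*

*Proof.* Otherwise fewer than $|X_T|$ classes of $[C]$ meet both the root and the hole. Let $X'$ contain one new attribute for each such class. Cutting these classes in two gives a factorization $[C]=U\circ V$ through $X'$, with $V$ on the side of the hole. If $[C]$ is a matching, so are $U$ and $V$.

Give $T$ the attributes $X'$. Compose every rule with $V$ above a mother $T$, and with $U$ at each daughter $T$. The new value of an $S$-tree is the old value of the tree obtained by inserting $C$ above all its $T$-nodes. So the new system decides $L$, contrary to minimality. □

The *Brauer monoid* $\mathrm{Br}_n$ (Brauer 1937) consists of the perfect matchings on the left ports $1^-,\dots,n^-$ and the right ports $1^+,\dots,n^+$. The product $vw$ glues each $p^+$ of $v$ to $p^-$ of $w$ and discards closed loops. The identity $\mathbf 1$ has the edges $\{p^-,p^+\}$.

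An edge is a *cap* if both its ends are on the same side, and a *through edge* otherwise. A matching has equally many left and right caps. If it has none, it is a *permutation*.

**Lemma 2.** *Take a minimal system or a minimal wiring. Let $J$ be a rule whose mother and two daughters are $T$, and let $z$ be a tree such that $J(\Box,z)$ and $J(z,\Box)$ are neutral. These two contexts have powers $D_1$ and $D_2$ such that*
$$t\cdot t'=J(D_1[t],D_2[t'])$$
*is associative on values. In a minimal wiring, the values of $T$-trees form under this product a submonoid of some $\mathrm{Br}_n$, with identity $\mathbf 1=[J(z,z)]$.*

*Proof.* By Lemma 1, the values of the two contexts are bijections of $X_T$. Choose powers $D_1,D_2$ whose values are the inverse bijections. Both $D_1$ and $D_2$ take $[J(z,z)]$ to $[z]$. Let $\mu$ be the value of $J(D_1[\Box],D_2[\Box])$, which has two holes. Filling either hole of $\mu$ with $[J(z,z)]$ gives the identity bijection.

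Write $a^0,a^1,a^2$ for the copies of $a\in X_T$ at the root and at the two holes. Filling a hole can only merge the classes of the remaining attributes. So a class of $\mu$ has at most one member in each copy, and the class of $a^0$ is contained in $\{a^0,a^1,a^2\}$. No class is a singleton, since it would remain one when some hole is filled.

Thus $X_T$ splits into sets $X^=,X^-,X^+$, according as the class of $a^0$ is $\{a^0,a^1,a^2\}$, $\{a^0,a^1\}$ or $\{a^0,a^2\}$. The other classes are pairs $\{a^1,\theta(a)^2\}$, for a bijection $\theta:X^+\to X^-$. The product therefore shares $X^=$ between both factors and the result, takes $X^-$ from the left factor and $X^+$ from the right factor, and glues the factors along $\theta$. Both bracketings of a triple product make the same identifications.

In a wiring $X^=$ is empty, and this is the product of $\mathrm{Br}_n$ with $n=|X^-|$. Since $[J(z,z)]$ acts as the identity on every matching, it equals $\mathbf 1$. □

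Consider the grammar $S\Rightarrow T$, $T\Rightarrow T\,T\mid \mathsf a\mid \mathsf b$. Let $L_{rot}$ consist of the trees with exactly three leaves $\mathsf a$, in which some node dominates the first two of them but not the third. Up to mirror image, this is the language of Bojańczyk and Colcombet (2006).

**Theorem 2 (Rotation Theorem).** *A nondeterministic automaton recognizes $L_{rot}$, but no constraint system for this grammar decides it.*

*Proof.* The automaton is theirs. It checks that there are three leaves $\mathsf a$, goes to the first, and climbs to a guessed ancestor. It then descends to the rightmost leaf of that ancestor and checks that exactly one $\mathsf a$ lies further to the right.

If some system decides $L_{rot}$, take a minimal one and apply Lemma 2 with $z=\mathsf b$. The trees $(\mathsf a\cdot\mathsf a)\cdot\mathsf a$ and $\mathsf a\cdot(\mathsf a\cdot\mathsf a)$ have the same value. Placed under $S$, the first belongs to $L_{rot}$ and the second does not. □

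## Heads with Three Attributes

### Grammar Rules

The grammar $G_3$ is shown in Figure 1. The nonterminals $S$ and $B$ have attributes $x,y$, and $T$ has attributes $u_1,u_2,u_3$.

| Rule | $\Phi_{comp}$ |
|---|---|
| $B\Rightarrow\mathsf{open}$ | lexical entry with different variables for $x$ and $y$ |
| $B\Rightarrow\mathsf{closed}$ | lexical entry with the same variable for $x$ and $y$ |
| $T\Rightarrow\mathsf{star}\ B\ B\ B$ | $h.u_k=h_k.x$ for $k=1,2,3$; $\ h_1.y=h_2.y$; $\ h_2.y=h_3.y$ |
| $T\Rightarrow\mathsf{join}\ T\ T$ | $h.u_k=h_1.u_k$ and $h_1.u_k=h_2.u_k$ for $k=1,2,3$ |
| $B\Rightarrow\mathsf{test}_{ij}\ T$ $\ (1\le i<j\le3)$ | $h.x=h_1.u_i$; $\ h.y=h_1.u_j$ |
| $S\Rightarrow B$ | $h.x=h_1.x$; $\ h.y=h_1.y$ |

Figure 1: The grammar $G_3$ and its constraints

The grammar is well founded, with $S\succeq T\succeq B$. It is unambiguous, because its sentences are in prefix notation. Let $L_3$ be the set that it expresses by $(x,y)$. We call the value of $t$ under Figure 1 its *pattern* $\pi(t)$, and keep the word *value* for the competing system.

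**Example.** The phrase $\mathsf{star\ closed\ closed\ open}$ links $u_1$ with $u_2$, and $\mathsf{star\ open\ closed\ closed}$ links $u_2$ with $u_3$. Their join links all three attributes. Joining the result with $\mathsf{star\ closed\ open\ closed}$ creates a cycle in the equation graph, so some equation unifies a variable with itself.

**Theorem 3 (Three Attributes Theorem).** *No directed system for the rules of $G_3$, with any number of attributes, expresses $L_3$. Equivalently, no deterministic tree-walking automaton recognizes $L_3$.*

By Proposition 2, it is enough to show that no wiring decides $L_3$. For the rest of the proof we assume that one does, and fix a minimal wiring.

The value $v$ of a $B$-tree or a $T$-tree determines its pattern $\pi(v)$, because the last two lines of Figure 1 can expose any link. Apply Lemma 2 to the join rule and $z=\mathsf{star\ open\ open\ open}$. The values of $T$-trees then form a submonoid $M$ of $\mathrm{Br}_n$, and
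$$\pi(vw)=\pi(v)\vee\pi(w),$$
where $\vee$ is the join of partitions.

Let $\bot$ be the pattern without links. If $v\in M$ and $\pi(v)=\bot$, the context $\Box\cdot v$ is neutral. A left cap of $v$ would join two ports of its hole, which Lemma 1 forbids. Hence:

$(\ast)$ *Every element of $M$ with pattern $\bot$ is a permutation. Its inverse, being a power of it, also lies in $M$ and has pattern $\bot$.*

### Critical Pairs

The *distance* between matchings $v,w$ on the same ports is $|v\setminus w|$. Their symmetric difference $v\triangle w$ is a disjoint union of alternating cycles.

Two values of $B$-trees, or two values of $T$-trees, are *separated* if their patterns differ. Let $\delta>0$ be the least distance between separated values. Among the separated pairs at distance $\delta$, let $N\ge1$ be the greatest number of cycles in $v\triangle w$. A separated pair with distance $\delta$ and $N$ cycles is *critical*.

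**Lemma 3.** *Let $(v,w)$ be critical, and let $C$ be a context such that $C[v]$ and $C[w]$ are separated. Then the $\delta$ edges of $v\setminus w$ lie on $\delta$ different paths of $C[v]$. These paths are exactly the edges of $C[v]\setminus C[w]$, and $(C[v],C[w])$ is critical.*

*Proof.* A path of $C[v]$ that avoids $v\setminus w$ is also a path of $C[w]$. Since $|C[v]\setminus C[w]|\ge\delta$, at least $\delta$ paths meet $v\setminus w$. Paths are disjoint, so exactly $\delta$ do, each in one edge, and none of them gives an edge of $C[w]$.

Consequently each of the $2\delta$ ports of $v\triangle w$ is connected to its own root port through $C$ and $v\cap w$. So $C[v]\triangle C[w]$ is a relabeled copy of $v\triangle w$. □

A separated pair of $T$-values stays separated under one of the test rules. By Lemma 3 there is therefore a critical pair $(\alpha,\beta)$ of $B$-values, with $\alpha$ open and $\beta$ closed.

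For $I\subseteq\{1,2,3\}$, let $s_I\in M$ be the value of the star rule with $\beta$ at the daughters in $I$ and $\alpha$ at the others. Its pattern links the attributes $u_i$ with $i\in I$, and no others. By $(\ast)$, the values $s_1,s_2,s_3$ are permutations.

All the $s_I$ can be drawn in one picture. Start with the matching of the star rule, and insert the edges of $\alpha\cap\beta$ at each daughter. Each daughter is left with $2\delta$ free ports, which we call a *switch*. The picture so far pairs up the switch ports and the root ports, and we call these connections *wires*. To obtain $s_I$, we *close* the switches in $I$ by inserting $\beta\setminus\alpha$, and *open* the others by inserting $\alpha\setminus\beta$. A path *passes through* a switch each time it uses one of these inserted edges.

Let $(i,j,k)$ be any ordering of $1,2,3$. In $s_{ij}$, changing any one switch changes the pattern. Lemma 3 thus gives two properties:

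**p1** In $s_{ij}$, every wire lies on a path, and no path passes through the same switch twice.

**p2** The pairs $(s_{ij},s_i)$ and $(s_{ij},s_{123})$ are critical. The paths through $j$ are the edges of $s_{ij}\setminus s_i$, and the paths through $k$ are the edges of $s_{ij}\setminus s_{123}$.

**Lemma 4.** *The matching $s_{ij}$ has at least $2N$ caps. At most $N$ of its paths pass through both $j$ and $k$.*

*Proof.* Put $g=s_i$ and $r=g^{-1}s_{ij}\in M$. Multiplication by $g^{-1}$ only renames the left ports. So $(r,\mathbf 1)$ is critical, and the edges of $r$ correspond to those of $s_{ij}$. Caps correspond to caps, and $r\setminus\mathbf 1$ corresponds to $s_{ij}\setminus s_i$.

The $N$ cycles of $r\triangle\mathbf 1$ define disjoint sets $K_1,\dots,K_N\subseteq\{1,\dots,n\}$ of total size $\delta$. Every power $r^m$ with $m\ge1$ matches the ports of each $K_\ell$ among themselves, and agrees with $\mathbf 1$ elsewhere. Its pattern is $\pi(r)\neq\bot$, so it is separated from $\mathbf 1$. By the choice of $\delta$, it has no edge $\{p^-,p^+\}$ with $p\in K_\ell$. By the choice of $N$, each $K_\ell$ then carries exactly one cycle of $r^m\triangle\mathbf 1$.

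If $r$ had no cap in $K_\ell$, it would permute $K_\ell$, and some power would be the identity there. So $r$ has a left cap and a right cap in every $K_\ell$. This proves the first claim.

Let $e$ be an idempotent power of $r$, and let $\{p^-,q^+\}$ be a through edge of $e$ in $K_\ell$. In the product $ee=e$, the path from $p^-$ reaches the middle at $q$ and follows a sequence of caps. It must end at $q^+$, so it leaves the middle at $p$. These caps, the identity edges at the middle points visited, and the edge $\{p^-,q^+\}$ form a cycle of $e\triangle\mathbf 1$. This is the only cycle in $K_\ell$. Hence $e$ has at most one through edge in $K_\ell$.

Now consider the context $e\,g^{-1}\cdot\Box\cdot e$. Since $\pi(e)=\pi(s_{ij})$, it preserves the patterns of both $s_{ij}$ and $s_{123}$. By Lemma 3, the edges of $s_{ij}\setminus s_{123}$ lie on different paths of $e\,r\,e$. If such an edge also belongs to $s_{ij}\setminus s_i$, it is an edge of the middle factor $r$ inside some $K_\ell$.

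A path containing that edge stays in $K_\ell$, and must use a through edge of an outer factor at each of its two ends. The two outer factors together have at most two through edges in $K_\ell$. So there is at most one such path for each $\ell$, and the second claim follows from p2. □

### Counting the Caps

*Proof of Theorem 3.* Let $w_{jk}$ be the number of wires between switches $j$ and $k$. By p1, these wires lie on different paths of $s_{ij}$, each passing through both $j$ and $k$. Lemma 4 gives $w_{jk}\le N$, for all three pairs of switches.

Every cap of $s_{ij}$ passes through both $i$ and $j$, since otherwise it would survive in one of the permutations $s_j$ and $s_i$. By p1, there are only two possibilities for the part of the cap between these two passages. A *direct* cap follows a wire between $i$ and $j$. An *indirect* cap follows a wire from $i$ to $k$, passes through $k$, and follows a wire from $k$ to $j$. By Lemma 4,
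$$2N\ \le\ \#\text{direct}+\#\text{indirect}\ \le\ w_{ij}+\min(w_{ik},w_{jk})\ \le\ 2N .$$

Equality holds throughout, so $w_{12}=w_{13}=w_{23}=N\ge1$. Moreover, in $s_{ij}$, every wire between $i$ and $j$ lies on a direct cap, and every wire between $k$ and another switch lies on an indirect cap.

A direct cap cannot pass through $k$, because the wires that lead there from $i$ and $j$ belong to indirect caps. An indirect cap has already passed through all three switches. So after its passages through $i$ and $j$, every cap goes straight to the root at both ends.

In particular, let $f$ be a wire between switch $i$ and another switch. Following $f$ through the closed switch $i$ leads by a single wire to a root port. Let $\sigma_i(f)$ be the side, left or right, of that port. It does not depend on how the other switches are set.

Choose a wire $f$ between switches 1 and 2. We follow it through three settings:

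- In $s_{13}$, it lies on an indirect cap. The open switch 2 connects it to a wire $f'$ between 2 and 3, and $\sigma_1(f)=\sigma_3(f')$.
- In $s_{23}$, the wire $f'$ lies on a direct cap, so $\sigma_3(f')=\sigma_2(f')$.
- In $s_{12}$, the wire $f'$ lies on an indirect cap. The open switch 3 connects it to a wire $f''$ between 3 and 1, and $\sigma_2(f')=\sigma_1(f'')$.

Finally consider $s_1$, in which switch 1 is closed and switches 2 and 3 are open. It contains the path
$$\text{root}\longrightarrow 1\xrightarrow{\ f\ }2\xrightarrow{\ f'\ }3\xrightarrow{\ f''\ }1\longrightarrow\text{root}.$$
The ends of this path lie on the same side, since $\sigma_1(f)=\sigma_1(f'')$. So $s_1$ has a cap, which contradicts $(\ast)$. □

Together with Propositions 1 and 2, Theorems 2 and 3 have the following consequences.

**Corollary 1.** *Symmetric tree-walking automata are strictly stronger than deterministic ones and strictly weaker than nondeterministic ones.*

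**Corollary 2.** *Every constraint system for the rules of $G_3$ that expresses $L_3$ has a cycle in the equation graph of some sentence. That is, it must sometimes unify a variable with itself.*

## Conclusion and Future Work

We have located the expressive power of flat compositional equations on a fixed backbone with one constraint per rule. They express exactly the properties recognized by symmetric tree-walking automata, which are strictly more than copy rules express (Theorem 3) and strictly fewer than nondeterministic automata recognize (Theorem 2). For induction from a given syntactic grammar, this has two consequences. Restricting the hypotheses to copy rules loses some targets with only three variables per head. Some regular targets are lost even with full equations, whatever the size of the treebank, unless the learner may refine the rules.

Three questions remain open. Theorem 1 does not cover two-attribute rules with nonplanar networks, which first appear at eight daughters. It also recovers only the head of the sentence, and we do not know whether copying can reproduce all the variable sharing in the body. Finally, symmetric logarithmic space is closed under complement (Nisan & Ta-Shma 1995), and we do not know whether the same holds for symmetric tree-walking automata. The complement of $L_3$ is a natural test case.
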